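# Globally Convexized Filled Functions and an Asymptotically Sharp Bound on the Bisection Width of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a globally convexized filled function for a deterministic class of box constrained quadratic programs. The matrix must have no entry that dominates its row, no short frustrated cycle, and no ball of small radius that carries a sizeable part of its weight. Every local minimizer of the filled function then yields a feasible point of value below $-(\mathsf P_*-\varepsilon)\Omega$, where $\Omega$ is the sum of the Euclidean norms of the rows and $\mathsf P_*\approx0.7632$ is the Parisi constant. No larger constant is possible on this class. As a consequence, every $d$-regular graph with $d\ge d_0(\varepsilon)$ and $n\ge d^{C(\varepsilon)}$ vertices has a bisection crossed by at most $n(d/4-(\mathsf P_*/2-\varepsilon)\sqrt d)$ edges. The best edge expansion of large $d$-regular graphs is $d/2-(\mathsf P_*+o(1))\sqrt d$ as $d\to\infty$, so random regular graphs are extremal to this order. The exact constant relies on a recent theorem of Lopatto. With $0.7627$ in place of $\mathsf P_*$, the guarantees need no spin glass theory.

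**Key words:** Filled functions; Global optimization; Quadratic programming; Minimum bisection; Edge expansion

## 1. Introduction

A filled function is an auxiliary function whose local minimization should lead from a local minimizer $x_1^*$ of an objective $f$ to a better point. The notion is due to Ge (1990), and coercive, or *globally convexized*, versions appear in Ge and Qin (1990). Lucidi and Piccialli (2002) found smooth ones, among them

$$\tfrac12\|x-x_0\|^2+\varphi(\tau[f(x)-f(x_1^*)+\rho]),\qquad \varphi(t)=\min\{t,0\}^3. \tag{1}$$

They proved that, for large $\tau$, a local minimization ends either at a better point or near the prefixed point $x_0$. Two matters remain open:

- the point $x_0$ may attract the minimization, so there is no level that a given run is sure to reach;
- the work needed to reach a given level is not bounded in terms of the dimension.

For NP-hard problems one cannot expect the global minimum to be reached efficiently. One can still ask for the lowest level that a filled function guarantees, from every starting point, on a whole class of nonconvex problems. We determine this level for the quadratic programs described by Assumption 2.1 below. To do so we subtract from $f$ a correction term which moves $x_0$ into the lower region and leaves a direction of negative curvature wherever the correction is not small.

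The result settles the second order term of a problem in extremal graph theory. Let $i(d)$ be the best edge expansion attainable by arbitrarily large $d$-regular graphs. Bollobás (1988) showed with random graphs that $i(d)\ge d/2-\sqrt{d\log 2}$. Alon (1997) proved that $i(d)\le d/2-c\sqrt d$ for an absolute $c>0$. We obtain

$$i(d)=\frac d2-(\mathsf P_*+o(1))\sqrt d\qquad(d\to\infty).$$

We also find the asymptotically best constant in Shearer's (1992) bound $|E|/2+c\sum_i\sqrt{d_i}$ on the maximum cut, for graphs of large minimum degree and large odd girth. Shearer's constant, valid for all triangle-free graphs, is $1/(8\sqrt2)$.

The closest earlier results are the following. Dembo, Montanari and Sen (2017) expressed the extremal cuts of random regular graphs through $\mathsf P_*$. El Alaoui, Montanari and Sellke (2023) reached the same values by message passing on regular graphs that are *locally treelike*, assuming a full support property of the Parisi measure. That property was recently proved by Lopatto (2026) at positive temperature and by Chen (2026) at zero temperature. Their analysis of message passing uses the independence of the branches of a tree. Our bisection bound, to our knowledge new, puts no condition on cycles.

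Several ideas are borrowed. The martingale problem of Section 2.1, and its solution by the Parisi equation, come from Montanari (2019) and El Alaoui, Montanari and Sellke (2021). Descent along negative curvature for random objectives is due to Subag (2021), and was carried out on the box, with a potential, by Jekel, Sandhu and Shi (2024). The vectors of Lemma 1 are related to the test functions for Alon–Boppana bounds in Nilli (1991) and Srivastava and Trevisan (2018). The main new point is that all the errors caused by short unfrustrated cycles can be absorbed by the curvature that these vectors produce.

Section 2 introduces the problem and the correction term. Section 3 defines the filled function and describes its stationary points. Section 4 gives the consequences for graphs and shows that the constant is sharp.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and *globally convex* means coercive.

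DEFINITION. For independent standard Gaussian variables $g_{ij}$, the Parisi constant is

$$\mathsf P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{y\in\{-1,1\}^n}\sum_{i<j}g_{ij}y_iy_j .$$

## 2. A correction term for box constrained quadratic problems

We consider the problem

$$\min\ f(x)=\tfrac12x^T(B-A)x,\qquad x\in\mathcal F=[-1,1]^n, \tag{2}$$

where $A$ and $B$ are symmetric, and $A$ has zero diagonal and no zero row. The matrix $B$ will serve to penalize a global constraint. Put

$$\omega_i=\Big(\sum_jA_{ij}^2\Big)^{1/2},\qquad \Omega=\sum_i\omega_i,\qquad \Pi_{ij}=\frac{A_{ij}^2}{\omega_i^2}.$$

Each row of $\Pi$ sums to one. The graph of $A$ joins $i$ and $j$ when $A_{ij}\ne0$, and $\operatorname{dist}$ is its graph distance. A cycle is *frustrated* if the product of the entries of $A$ along it is negative. Our hypotheses involve a small number $\delta$ and a large integer $L$.

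ASSUMPTION 2.1.

(i) $|A_{ij}|\le\delta\omega_i$ for all $i,j$;

(ii) no cycle of length at most $L$ is frustrated;

(iii) $\sum_{j:\operatorname{dist}(i,j)\le L}\omega_j\le\delta\Omega$ for every $i$;

(iv) $\sum_{i,j:\operatorname{dist}(i,j)\le L}|B_{ij}|\le\delta\Omega$.

Condition (ii) is automatic if $A$ has nonnegative entries. If $-A$ is an adjacency matrix, it excludes only short odd cycles.

These problems can have very poor local minimizers. Let $-A$ be the adjacency matrix of the $d$-dimensional hypercube, with $d$ large and odd, and let $B=0$. Give each vertex the sign determined by the parity of its first $(d+1)/2$ coordinates. This vector satisfies $Ax=x$, so it is a strict local minimizer of (2), and its value is only $-\Omega/(2\sqrt d)$.

### 2.1. SPEED FUNCTIONS

The correction is built from one elementary function. A *speed* is a function

$$a(t,m)=(1-m^2)\,p(t,m),$$

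where $p$ is a polynomial, even in $m$ and positive on $[-1,1]^2$. For $s,m\in[-1,1]$, let $M^{s,m}$ solve

$$dM_t=a(t,M_t)\,dW_t,\qquad M_s=m,\qquad s\le t\le1, \tag{3}$$

where $W$ is a Brownian motion. Since $\pm1$ are constant solutions, $M^{s,m}$ is a martingale with values in $[-1,1]$. With $M=M^{0,0}$, define

$$\mathcal E(a)=\int_0^1\mathbb E[a(t,M_t)]\,\sqrt{\mathbb E[a(t,M_t)^2]}\;dt ,$$

and let $\mathcal E_*$ be the supremum of $\mathcal E(a)$ over all speeds.

To estimate $\mathcal E_*$ we recall some facts about the Sherrington–Kirkpatrick model. Let $\beta>1$, let $\mu_\beta$ be the Parisi measure, and put $\gamma(t)=\beta\mu_\beta([0,t])$. Let $\Phi$ solve

$$\Phi_t+\tfrac12(\Phi_{yy}+\gamma\Phi_y^2)=0,\qquad\Phi(1,y)=\beta^{-1}\log(2\cosh\beta y),$$

and let $dY_t=\gamma(t)\Phi_y(t,Y_t)\,dt+dW_t$, with $Y_0=0$.

(P1) The number $\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$ is the limiting free energy divided by $\beta$ (Talagrand, 2006). In particular it is at least $\mathsf P_*$.

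(P2) The function $\Phi$ is even in $y$, its $y$-derivatives of positive order are bounded and continuous, $\Phi_{yy}>0$, and $\Phi_y(t,\cdot)$ maps $R$ onto $(-1,1)$. Moreover $\mathbb E\,\Phi_y(t,Y_t)^2=t$ for $t$ in the support of $\mu_\beta$ (Auffinger and Chen, 2015a,b; Jagannath and Tobasco, 2016).

(P3) The support of $\mu_\beta$ is an interval $[0,q]$ with $0<q<1$ (Lopatto, 2026, Theorem 1.1).

THEOREM 1. *(a) $\mathcal E_*\ge\frac2\pi\int_0^1(1-t^2)^{-1/4}dt>0.7627$.*

*(b) $\mathcal E_*\ge\mathsf P_*$.*

*Proof.* We first enlarge the class of coefficients. Let $a^0:[0,1]\times(-1,1)\to(0,\infty)$ be bounded, continuous, even in $m$, and locally Lipschitz in $m$ uniformly in $t$. Suppose that the corresponding solution of (3) from $(0,0)$ stays in $(-1,1)$. We claim that $\mathcal E_*\ge\mathcal E(a^0)$.

For $\ell<1$, let $m'$ be the projection of $m$ on $[-\ell,\ell]$, and put

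$$p^\ell(t,m)=\frac{a^0(\max\{t,0\},m')}{1-m'^2},\qquad a^\ell=(1-m^2)p^\ell\le\sup a^0 .$$

The solutions for $a^\ell$ and $a^0$ coincide until they leave $(-\ell,\ell)$. The probability that they do so tends to zero as $\ell\to1$, so $\mathcal E(a^\ell)\to\mathcal E(a^0)$. Next approximate $p^\ell$ uniformly by positive polynomials even in $m$. Since $a^\ell$ is Lipschitz in $m$, Gronwall's inequality gives convergence of the solutions in $L^2$, and hence of $\mathcal E$. This proves the claim.

(a) Take $M_t=\mathbb E[\operatorname{sign}W_1\mid W_t]$. On $[0,t_1]$, with $t_1<1$, it solves (3) with a coefficient $a^0$ of the above kind. We have

$$\mathbb E[M_tW_t]=t\sqrt{2/\pi},\qquad \mathbb EM_t^2=\tfrac2\pi\arcsin t.$$

Differentiation gives $\mathbb Ea^0=\sqrt{2/\pi}$ and $\mathbb E(a^0)^2=\frac2\pi(1-t^2)^{-1/2}$. The integral defining $\mathcal E$ is unchanged by a linear change of time, so it suffices to let $t_1\to1$.

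(b) Put $M_t=\Phi_y(t,Y_t)$ and $U_t=\Phi_{yy}(t,Y_t)$. Itô's formula gives $dM=U\,dW$. By (P2), $U_t=a^0(t,M_t)$ with $a^0$ of the above kind. By (P2) and (P3), $\mathbb EM_t^2=t$ on $[0,q]$, and hence $\mathbb EU_t^2=1$ there. Itô's formula also gives

$$\Phi(0,0)=\mathbb E\Phi(q,Y_q)-\tfrac12\int_0^qt\gamma\,dt,\qquad\mathbb E[Y_qM_q]=\int_0^qt\gamma\,dt+\int_0^q\mathbb EU_t\,dt .$$

Since $\gamma=\beta$ on $[q,1]$,

$$\Phi(q,y)=\frac{\log(2\cosh\beta y)}\beta+\frac\beta2(1-q)\le y\Phi_y(q,y)+\frac{\log2}\beta+\frac\beta2(1-q).$$

Together with (P1), these relations yield

$$\mathsf P_*\le\int_0^q\mathbb EU_t\,dt+\frac{\log 2}\beta+\frac\beta4(1-q)^2 .$$

Finally $U_q=\beta(1-M_q^2)$, so $\beta(1-q)=\mathbb EU_q\le1$. Therefore $\mathcal E(a^0)\ge\int_0^q\mathbb EU_t\,dt\ge\mathsf P_*-1/\beta$, and we let $\beta\to\infty$. □

This is the only use of (P1)–(P3). If part (a) is used instead of part (b), Theorems 2–5 hold with $0.7627$ in place of $\mathsf P_*$.

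### 2.2. THE CORRECTION TERM

Until the end of Section 3 we rescale $f$ so that $\Omega=1$. Fix $\varepsilon\in(0,\frac12)$, put $\rho=\varepsilon/5$, and choose:

- a speed $a$ with $\mathcal E(a)\ge\mathsf P_*-\rho$, whose maximum on $[-1,1]^2$ we denote by $\bar a$;
- a number $\sigma\in(0,\frac12)$ with $\sigma(\bar a+2\bar a^2)\le\rho$;
- a smooth $\chi:R\to[0,1]$, equal to $1$ for $t\le1-2\sigma$ and to $0$ for $t\ge1-\sigma$.

The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on these choices. They do not depend on $n,A,B,\delta$ or $L$. We replace the square root by the smooth function

$$r(b)=\frac b{\sqrt{b+\sigma^2}},\qquad\text{which satisfies }\ \sqrt b-\sigma\le r(b)\le\sqrt b\quad(b\ge0).$$

For $-1\le s\le t\le1$ and $|m|\le1$, put

$$\alpha_k(s,t,m)=\mathbb E\big[a(t,M_t^{s,m})^k\big]\quad(k=1,2),\qquad\psi(s,m)=\mathbb E\big[(M_1^{s,m})^2\big].$$

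By the differentiability of stochastic flows with smooth coefficients (Kunita, 1990), which needs no ellipticity, these functions are smooth on their compact domains. Each satisfies the backward equation

$$\partial_su+\tfrac12a(s,m)^2\,\partial_m^2u=0. \tag{4}$$

*Observation 1.* We have

$$0\le\alpha_1(s,t,m)\le Ca(s,m),\qquad\psi_{mm}\ge c,\qquad\theta:=\psi(0,0)\in(0,1). \tag{5}$$

The first bound holds because $a$ is comparable to $1-m^2$ and $\mathbb E[1-(M^{s,m}_t)^2]\le1-m^2$. For the second, $u=\psi_{mm}$ solves

$$u_s+\tfrac12a^2u_{mm}+(a^2)_mu_m+\tfrac12(a^2)_{mm}u=0,\qquad u(1,\cdot)=2,$$

and the Feynman–Kac formula bounds it below. The third follows from $\frac d{dt}\mathbb E[1-M_t^2]=-\mathbb Ea^2\ge-C\,\mathbb E[1-M_t^2]$ and $a(t,0)>0$.

We now assign a time to each point of the box. Let

$$\Psi(s,x)=\sum_i\omega_i\psi(s,x_i),\qquad N(x)=\Psi(1,x)=\sum_i\omega_ix_i^2 .$$

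Since $\psi(0,\cdot)$ is even and convex, $\Psi(0,x)\ge\theta$. If $N(x)\le\theta$, then (4) and (5) give

$$-\partial_s\Psi(s,x)\ge c\sum_i\omega_i(1-x_i^2)^2\ge c(1-\theta)^2 . \tag{6}$$

For such $x$ there is therefore a unique $s(x)\in[0,1]$ with $\Psi(s(x),x)=\theta$. We set $s(x)=1$ when $N(x)>\theta$. The function $s$ is continuous, it is smooth where $N<\theta$, and $s(0)=0$.

Put $Z_i(s,t,x)=\sum_j\Pi_{ij}\alpha_2(s,t,x_j)$. The correction term is $G(x)=\mathcal G(s(x),x)$, where

$$\mathcal G(s,x)=\int_s^1\chi(t)\Big[\sum_i\omega_i\,\alpha_1(s,t,x_i)\,r\big(Z_i(s,t,x)\big)-\rho\Big]dt . \tag{7}$$

One may read $G(x)$ as an estimate of the decrease of $f$ that is still available from $x$. It depends neither on $B$ nor on the signs of the entries of $A$.

THEOREM 2. *(a) $G$ is smooth on $\mathcal F$, and the absolute values of all its partial derivatives of order at most three have sum at most $C$. The same bound holds for $\Psi$ and $\mathcal G$ as functions of $(s,x)$.*

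*(b) $G(0)\ge\mathsf P_*-3\rho$.*

*(c) If $G(x)>\rho$, then $s(x)<1-2\sigma$.*

*Proof.* (a) The functions $\Psi$ and $Z_i$ are convex combinations of fixed smooth functions of at most three variables. So they satisfy bounds of the stated kind, to every order. Such bounds are preserved by products, convex combinations, composition with $r$, and the integration in (7). This settles $\mathcal G$.

Where $N<\theta$, repeated differentiation of $\partial_is=-\Psi_{x_i}/\Psi_s$, together with (6), gives the same bounds for $s$, and hence for $G$. Near every point with $N\ge\theta$ we have $s>1-\sigma$, so $G$ vanishes there.

(b) At $x=0$ we have $\alpha_1=\mathbb Ea(t,M_t)$ and $Z_i=\mathbb Ea(t,M_t)^2$. Hence

$$G(0)\ge\mathcal E(a)-2\sigma\bar a^2-\sigma\bar a-\rho\ge\mathsf P_*-3\rho.$$

(c) The integrand in (7) is at most $\bar a^2$, and $2\sigma\bar a^2\le\rho$. □

## 3. A filled function without spurious minimizers

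### 3.1. DIRECTIONS OF NEGATIVE CURVATURE

We need unit vectors that are positively correlated along the edges of an arbitrary graph and orthogonal at long range. Square roots of the occupation measures of a Markov chain have these properties.

LEMMA 1. *Let $Q$ be an $n\times n$ stochastic matrix and let $K\ge2$. Put $\mu=\frac1K\sum_{k=0}^{K-1}Q^k$, and define unit vectors $v_i\in R^n$ by $v_i(l)=\sqrt{\mu_{il}}$. Then, for $i\ne j$,*

$$\langle v_i,v_j\rangle\ge\Big(1-\frac1K\Big)\frac{\sqrt{Q_{ij}}+\sqrt{Q_{ji}}}{1+\sqrt{Q_{ij}Q_{ji}}}, \tag{8}$$

*and, for all $i$ and $l$,*

$$\sum_jQ_{ij}v_j(l)^2\le v_i(l)^2+\frac{(Q^K)_{il}}K. \tag{9}$$

*Proof.* Inequality (9) follows from $Q\mu=\mu+(Q^K-I)/K$.

For (8), let $\mu^-=\frac1K\sum_{k=0}^{K-2}Q^k$, so that $\mu\ge\mu^-$ and $\mu\ge Q\mu^-$ entrywise. Write $g=Q_{ij}$ and $g'=Q_{ji}$. For fixed $l$, put

$$u=\max\{\mu^-_{il},\,g\mu^-_{jl}\}\le\mu_{il},\qquad u'=\max\{\mu^-_{jl},\,g'\mu^-_{il}\}\le\mu_{jl}.$$

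Since $gg'\le1$, we have $u\ge gu'$ and $u'\ge g'u$. Expanding $(\sqrt u-\sqrt{gu'})(\sqrt{u'}-\sqrt{g'u})\ge0$ gives

$$(1+\sqrt{gg'})\sqrt{\mu_{il}\mu_{jl}}\ge\sqrt{g'}\,u+\sqrt g\,u'\ge\sqrt{g'}\,\mu^-_{il}+\sqrt g\,\mu^-_{jl}.$$

Now sum over $l$, using that each row of $\mu^-$ sums to $1-1/K$. □

THEOREM 3. *There exist $\delta\in(0,\varepsilon/2]$ and $L$, depending only on $\varepsilon$, with the following property. Suppose that Assumption 2.1 holds, that $x\in(-1,1)^n$, and that $G(x)>\rho$. Put $a_i=a(s(x),x_i)$. Then there is a positive semidefinite matrix $X$ with unit diagonal such that the matrix $\Sigma_{ij}=a_ia_jX_{ij}$ satisfies*

$$\operatorname{tr}\big(\Sigma\,\nabla^2(f-G)(x)\big)\le-\rho .$$

*Proof.* Let $L=2K$, where $K$ will be chosen at the end. Write $s=s(x)$. By Theorem 2(c), $\chi(s)=1$ and $N(x)<\theta$.

*Step 1: the matrix $X$.* Put $b_i=\sum_j\Pi_{ij}a_j^2$, and apply Lemma 1 to

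$$Q_{ij}=\frac{\Pi_{ij}a_j^2}{b_i+\sigma^2}\quad(j\ne i),\qquad Q_{ii}=\frac{\sigma^2}{b_i+\sigma^2}.$$

The vector $v_i$ is supported within distance $K-1$ of $i$. For $l$ in its support, fix a shortest path from $i$ to $l$, and let $\varsigma_{il}$ be the sign of the product of the entries of $A$ along it (with $\varsigma_{ii}=1$). Let $X$ be the Gram matrix of the unit vectors $(\varsigma_{il}v_i(l))_l$. Then

$$|X_{ij}|\le\langle v_i,v_j\rangle,\qquad X_{ij}=0\ \text{ if }\operatorname{dist}(i,j)>L. \tag{10}$$

Suppose that $A_{ij}\neq0$ and that $l$ lies in both supports. The two paths and the edge $ij$ form a closed walk of length less than $L$. Such a walk splits into cycles and edges traversed twice, so (ii) gives $\varsigma_{il}\varsigma_{jl}=\operatorname{sign}A_{ij}$. Consequently

$$T:=\operatorname{tr}(\Sigma A)=\sum_{i,j}|A_{ij}|\,a_ia_j\langle v_i,v_j\rangle .$$

Below we use the constant coefficient operators $\mathcal D=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$ and $\mathcal L=\partial_s+\mathcal D$, evaluated at the given point.

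*Step 2: the curvature of $f$.* By (i), $Q_{ij}\le C\delta^2$ for $i\ne j$. Moreover $\sum_j|A_{ij}|a_j\sqrt{Q_{ij}}=\omega_ir(b_i)$. So (8) and the symmetry of $A$ give

$$T\ge\frac{2(1-1/K)}{1+C\delta^2}\,S,\qquad\text{where }\ S:=\sum_i\omega_ia_ir(b_i)\le\bar a^2 . \tag{11}$$

By (10) and (iv),

$$\mathcal Df\le-\tfrac12T+C\delta . \tag{12}$$

*Step 3: the curvature of $\mathcal G$.* Since $\Sigma_{jj}=a(s,x_j)^2$, equation (4) shows that $\mathcal L$ annihilates both $\alpha_1(s,t,x_i)$ and $Z_i(s,t,x)$. Hence

$$\mathcal L[\alpha_1r(Z_i)]=r'(Z_i)\,\nabla\alpha_1^T\Sigma\nabla Z_i+\tfrac12\alpha_1r''(Z_i)\,\nabla Z_i^T\Sigma\nabla Z_i .$$

Let $w_i=\sum_j\Pi_{ij}a_jv_j$, a vector with nonnegative entries and $\|w_i\|\le\bar a$. From $|\partial_jZ_i|\le C\Pi_{ij}$, (10), and the first bound in (5), we get

$$\big|\mathcal L[\alpha_1r(Z_i)]\big|\le Ca_i\big(\langle v_i,w_i\rangle+\|w_i\|^2\big). \tag{13}$$

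Jensen's inequality and (9) give

$$w_i(l)^2\le\sum_j\Pi_{ij}a_j^2v_j(l)^2\le(b_i+\sigma^2)\Big(v_i(l)^2+\frac{(Q^K)_{il}}K\Big).$$

Thus $w_i\le C(v_i+e_i)$ entrywise, where $\|e_i\|=K^{-1/2}$. Taking the inner product with $w_i$ yields

$$\|w_i\|^2\le C\langle v_i,w_i\rangle+CK^{-1/2}. \tag{14}$$

Furthermore $\omega_i\Pi_{ij}\le\delta|A_{ij}|$ by (i), so

$$\sum_i\omega_ia_i\langle v_i,w_i\rangle\le\delta T. \tag{15}$$

Differentiating the lower limit of integration in (7) contributes $-(S-\rho)$. Together with (13)–(15), this gives

$$\mathcal L\mathcal G=-S+\rho+O(\delta T+K^{-1/2}). \tag{16}$$

*Step 4: the dependence of $s$ on $x$.* By (6), $|\partial_is|\le C\omega_i$. So (10) and (iii) imply that $|\nabla s^T\Sigma y|\le C\delta\sum_j|y_j|$ for every $y\in R^n$. For $U=\Psi$ or $U=\mathcal G$, the chain rule and Theorem 2(a) give

$$\begin{aligned}\mathcal D[U(s(x),x)]&=\mathcal LU+U_s(\mathcal Ds-1)+\nabla s^T\Sigma\nabla_xU_s+\tfrac12U_{ss}\nabla s^T\Sigma\nabla s\\&=\mathcal LU+U_s(\mathcal Ds-1)+O(\delta).\end{aligned}$$

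For $U=\Psi$, both the left side and $\mathcal L\Psi$ vanish. By (6), it follows that $\mathcal Ds=1+O(\delta)$. Taking $U=\mathcal G$, we obtain $\mathcal DG=\mathcal L\mathcal G+O(\delta)$.

*Step 5: conclusion.* By (12), (16) and Step 4,

$$\mathcal D(f-G)\le-(\tfrac12-C\delta)T+S-\rho+C(\delta+K^{-1/2}).$$

When $C\delta\le\frac12$, we may replace $T$ by its lower bound (11). This gives

$$\mathcal D(f-G)\le-\rho+C'(\delta+K^{-1/2}),$$

with $C'$ independent of $\delta$ and $K$. Choose $K$ large and $\delta$ small, so that the right side is at most $-\rho/2$. □

In a graph with many short cycles the vectors $w_i$ need not be small. Inequalities (14) and (15) show that, when they are large, the gain $T$ is larger by a factor of order $1/\delta$. This takes the place of the independence available on a tree.

### 3.2. THE FILLED FUNCTION AND ITS STATIONARY POINTS

We parametrize the interior of the box by $x=\tanh z$, coordinatewise. Given a level $\lambda$, we apply (1) to the corrected objective, with the origin as prefixed point:

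$$V(z,\tau,\lambda)=\tfrac12\|z\|^2+\varphi\big(\tau[f(\tanh z)-G(\tanh z)-\lambda+\rho]\big). \tag{17}$$

This function is twice continuously differentiable. It is globally convex because its second term is bounded. Put $\Lambda=\sum_{i,j}(|A_{ij}|+|B_{ij}|)$, and note that $\Lambda\ge\Omega=1$.

THEOREM 4. *Let Assumption 2.1 hold with the $\delta$ and $L$ of Theorem 3, and let $\lambda\ge-(\mathsf P_*-\varepsilon)$. There is a constant $C_0$, depending only on $\varepsilon$, such that for all $\tau\ge\bar\tau=C_0(n\Lambda)^4$ the conditions*

$$\|\nabla V(z,\tau,\lambda)\|\le\frac1{C_0\Lambda},\qquad\nabla^2V(z,\tau,\lambda)\succeq-I \tag{18}$$

*imply $f(\tanh z)<\lambda$. In particular, this holds at every local minimizer of $V$.*

*Proof.* Let $h(z)$ be the expression in square brackets in (17), and let $x=\tanh z$. By Theorem 2(a), there is a number $H=C\Lambda\ge1$ that bounds the norms of the first three derivatives of $h$ and of $f-G$. By Theorem 2(b),

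$$h(0)\le-(\mathsf P_*-3\rho)+(\mathsf P_*-5\rho)+\rho=-\rho .$$

Put $u=\max\{-h(z),0\}$ and $\kappa=3\tau^3u^2$. Then

$$\nabla V=z+\kappa\nabla h,\qquad\nabla^2V=I+\kappa\nabla^2h-6\tau^3u\,\nabla h\nabla h^T. \tag{19}$$

Let $\nu=\rho/(4H)$ and $\kappa_0=C_1n^2H$. We choose $C_1$ large, and then $C_0$ large in terms of $C_1$. In particular, (18) gives $\|\nabla V\|\le\nu$.

Suppose that $\kappa<\kappa_0$. Then $u\le(\kappa_0/\bar\tau^3)^{1/2}$, and for large $C_0$ this gives

$$u\le\frac\rho2,\qquad u<\frac{2\nu^2}{\kappa_0(2+\kappa_0H)} .$$

The first inequality shows that $h(z)-h(0)\ge\rho/2$, so $\|z\|\ge2\nu$. By (19), $\kappa\|\nabla h\|\ge\nu$, and in particular $u>0$. In the unit direction parallel to $\nabla h$, the quadratic form $\nabla^2V$ is at most

$$1+\kappa H-\frac{2\kappa}u\|\nabla h\|^2\le1+\kappa_0H-\frac{2\nu^2}{u\kappa_0}<-1 .$$

This contradicts (18). Hence $\kappa\ge\kappa_0$, and so $h(z)<0$.

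Now (18) and (19) give $\nabla^2h\succeq-(2/\kappa_0)I$ and $\kappa_0|\partial_ih|\le|z_i|+1$. We also have $|\partial_ih|\le H/\cosh^2z_i$. Multiplying the last two inequalities gives $|\partial_ih|^2\le2H/\kappa_0$.

Suppose that $G(x)>\rho$, and take $X$ and $\Sigma$ from Theorem 3. With $p_i=p(s(x),x_i)$, the matrix $\tilde\Sigma_{ij}=p_ip_jX_{ij}$ is positive semidefinite and has trace at most $Cn$. By the chain rule,

$$\operatorname{tr}\big(\Sigma\nabla^2(f-G)\big)=\operatorname{tr}(\tilde\Sigma\nabla^2h)+2\sum_ip_i^2x_i\,\partial_ih\ge-\frac{Cn}{\kappa_0}-Cn\sqrt{\frac H{\kappa_0}} .$$

For large $C_1$ the right side exceeds $-\rho$, contrary to Theorem 3. Thus $G(x)\le\rho$, and $h(z)<0$ gives $f(x)<\lambda$. □

If $x_1^*$ is a local minimizer of (2) with $f(x_1^*)\ge-(\mathsf P_*-\varepsilon)$, we may take $\lambda=f(x_1^*)$. Every local minimizer of $V$ then improves on $x_1^*$, with no exception for the prefixed point. We may also take $\lambda=-(\mathsf P_*-\varepsilon)$, and reach this level with one local minimization.

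*Observation 2.* Let $\tau=\bar\tau$ and $|\lambda|\le\Lambda$. Then $V\ge-C(\tau\Lambda)^3$, and $\nabla^2V$ has Lipschitz constant $L_2=C(\tau\Lambda)^3$. Among its first $k$ iterates from $z^0$, the cubic regularization method of Nesterov and Polyak (2006) finds a point with

$$\max\Big\{\sqrt{\|\nabla V\|/L_2},\ -\lambda_{\min}(\nabla^2V)/L_2\Big\}\le C\Big(\frac{V(z^0)-\inf V}{kL_2}\Big)^{1/3}.$$

For fixed $\varepsilon$, it therefore meets (18) after a number of evaluations of $V$ and its derivatives that is polynomial in $n$, $\Lambda$ and $\|z^0\|$.

## 4. Bisections, cuts and edge expansion

Let $\Gamma$ be a simple graph with $n$ vertices, edge set $E$, degrees $d_i$, maximum degree $\Delta$ and adjacency matrix $A_\Gamma$. A vector $y\in\{-1,1\}^n$ defines a cut with $|E|/2-\frac14y^TA_\Gamma y$ edges. The cut is a *bisection* if its two sides differ in size by at most one. We no longer normalize $\Omega$.

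THEOREM 5. *For every $\varepsilon\in(0,\frac12)$ there exist $d_0$ and $L$ such that the following hold for every graph $\Gamma$ of minimum degree at least $d_0$.*

*(a) If $\Delta^{L+3}\le n$, then $\Gamma$ has a bisection whose number of edges is at most*

$$\frac{|E|}2-\Big(\frac{\mathsf P_*}2-\varepsilon\Big)\sum_i\sqrt{d_i}.$$

*(b) If $\Gamma$ has no odd cycle of length at most $L$, then it has a cut whose number of edges is at least*

$$\frac{|E|}2+\Big(\frac{\mathsf P_*}2-\varepsilon\Big)\sum_i\sqrt{d_i}.$$

*Proof.* Take $\delta$ and $L$ from Theorem 3, and let $d_0=\delta^{-2}$.

(a) Let $A=A_\Gamma$ and $B=(\Delta^2/n)\mathbf 1\mathbf 1^T$. Then $\omega_i=\sqrt{d_i}\ge1/\delta$, so (i) holds and $n\le\delta\Omega$. Condition (ii) is automatic. A ball of radius $L$ has at most $\Delta^{L+1}$ vertices, so the sums in (iii) and (iv) are at most $\Delta^{L+3}\le n\le\delta\Omega$.

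The filled function is coercive, so it has a minimizer. By Theorem 4 there is $x\in\mathcal F$ with

$$\tfrac12x^TAx\ge(\mathsf P_*-\varepsilon)\Omega+\frac{\Delta^2}{2n}(\mathbf 1^Tx)^2 .$$

Choose independent signs $y_i$ with means $x_i$. Then $\mathbb E\,y^TAy=x^TAx$ and $\mathbb E|\mathbf 1^Ty|\le|\mathbf 1^Tx|+\sqrt n$. We obtain a bisection by changing at most $|\mathbf 1^Ty|/2$ signs, and each change lowers $\frac12y^TAy$ by at most $2\Delta$. Since $\Delta\le\sqrt n$, the expected loss is at most

$$\Delta|\mathbf 1^Tx|+\Delta\sqrt n\le\frac{\Delta^2}{2n}(\mathbf 1^Tx)^2+2n .$$

As $2n\le2\delta\Omega\le\varepsilon\Omega$, some bisection satisfies $\frac12y^TAy\ge(\mathsf P_*-2\varepsilon)\Omega$, which is the assertion.

(b) Let $-A$ be the adjacency matrix of $\lceil1/\delta\rceil$ disjoint copies of $\Gamma$, and let $B=0$. Condition (ii) holds because short cycles are even, and (iii) holds because each ball lies in one copy. Conditions (i) and (iv) are clear. Apply Theorem 4, round independently as above, and keep the best copy. □

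To see that the constant is sharp, we use three known facts about a uniformly random $d$-regular graph, with $d\ge3$ fixed and $n\to\infty$ through even values.

(R1) With probability tending to one, the minimum bisection has $n(d/4-\mathsf P_*\sqrt d/2+o(\sqrt d))$ edges, and the maximum cut has $n(d/4+\mathsf P_*\sqrt d/2+o(\sqrt d))$ edges. Here $o(\sqrt d)$ refers to $d\to\infty$ (Dembo, Montanari and Sen, 2017).

(R2) With probability tending to one, $\bar A=A_\Gamma-(d/n)\mathbf 1\mathbf 1^T$ satisfies $\|\bar A\|\le3\sqrt d$ (Friedman, 2008).

(R3) For fixed $L$, the probability of having no cycle of length at most $L$ has a positive limit (Bollobás, 1980).

The *bisection width* of a graph is the least number of edges in a bisection. Its *edge expansion* is the minimum of $e(J,J^c)/|J|$ over vertex sets with $0<|J|\le n/2$, where $e(J,J^c)$ counts the edges leaving $J$. Let $b(d)$ be the upper limit, as $n\to\infty$, of the largest bisection width per vertex among $d$-regular graphs on $n$ vertices. Let $i(d)$ be the corresponding upper limit for the edge expansion.

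THEOREM 6. *(a) As $d\to\infty$,*

$$b(d)=\frac d4-\Big(\frac{\mathsf P_*}2+o(1)\Big)\sqrt d,\qquad i(d)=\frac d2-(\mathsf P_*+o(1))\sqrt d .$$

*(b) Theorem 4 and both parts of Theorem 5 become false if $\mathsf P_*$ is replaced by a larger constant.*

*Proof.* (a) Both upper bounds follow from Theorem 5(a), and the lower bound on $b(d)$ follows from (R1).

For the lower bound on $i(d)$, take a graph satisfying (R1) and (R2). Let $|J|=\zeta n$ with $0<\zeta\le\frac12$, and let $y$ be the sign vector of $J$. Then

$$\frac{e(J,J^c)}{|J|}=d(1-\zeta)-\frac{y^T\bar Ay}{4\zeta n}. \tag{20}$$

Since $\bar A\mathbf 1=0$, we have $y^T\bar Ay=4\,\mathbf 1_J^T\bar A\mathbf 1_J\le12\sqrt d\,\zeta n$. So (20) is at least $d/2$ when $\zeta\le\frac12-3/\sqrt d$.

Otherwise $y$ differs from the sign vector $y'$ of a bisection in at most $3n/\sqrt d$ places. By (R2) and (R1),

$$y^T\bar Ay\le y'^T\bar Ay'+O(d^{1/4})\,n\le(2\mathsf P_*+o(1))\sqrt d\,n .$$

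Since now $\zeta=\frac12-o(1)$, the quantity (20) is at least $d/2-(\mathsf P_*+o(1))\sqrt d$.

(b) For Theorem 5(a), this follows from (R1). By (R1) and (R3), for any $L$ there are arbitrarily large $d$-regular graphs with no cycle of length at most $L$ and with maximum cut as in (R1). They settle the case of Theorem 5(b).

For these graphs, $A=-A_\Gamma$ and $B=0$ satisfy Assumption 2.1, for any given $\delta$, once $d$ and then $n$ are large. The objective is affine in each variable, so its minimum is attained at a vertex of $\mathcal F$. That minimum equals $-(\mathsf P_*+o(1))\Omega$, so no feasible point reaches a level $-P\Omega$ with fixed $P>\mathsf P_*$ when $d$ is large. □

On the instances in the last proof, with $\lambda=-(\mathsf P_*-\varepsilon)\Omega$, every local minimizer of the filled function is globally optimal up to $(\varepsilon+o(1))\Omega$. On other instances of the class the global minimum may be much lower than the guaranteed level.

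Some upper bound on the degree is necessary in Theorem 5(a). The incidence graph of a projective plane is $d$-regular with $n=2(d^2-d+1)$ and second eigenvalue $\sqrt{d-1}$, so each of its bisections has at least $n(d-\sqrt{d-1})/4$ edges. Similarly, complete graphs show that Theorem 5(b) needs some condition on cycles. We have not optimized $d_0$, $L$ or $\bar\tau$, and we make no claim about small degrees or about the numerical efficiency of (17).

## References

Alon, N. 1997, On the Edge-Expansion of Graphs, *Combinatorics, Probability and Computing* 6, 145–152.

Auffinger, A. and Chen, W.-K. 2015a, On Properties of Parisi Measures, *Probability Theory and Related Fields* 161, 817–850.

Auffinger, A. and Chen, W.-K. 2015b, The Parisi Formula Has a Unique Minimizer, *Communications in Mathematical Physics* 335, 1429–1444.

Bollobás, B. 1980, A Probabilistic Proof of an Asymptotic Formula for the Number of Labelled Regular Graphs, *European Journal of Combinatorics* 1, 311–316.

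Bollobás, B. 1988, The Isoperimetric Number of Random Regular Graphs, *European Journal of Combinatorics* 9, 241–244.

Chen, H.-B. 2026, FRSB in the SK Spin Glass: Convergence to Full-Interval Support at Zero Temperature, arXiv:2607.18032.

Dembo, A., Montanari, A. and Sen, S. 2017, Extremal Cuts of Sparse Random Graphs, *Annals of Probability* 45, 1190–1217.

El Alaoui, A., Montanari, A. and Sellke, M. 2021, Optimization of Mean-Field Spin Glasses, *Annals of Probability* 49, 2922–2960.

El Alaoui, A., Montanari, A. and Sellke, M. 2023, Local Algorithms for Maximum Cut and Minimum Bisection on Locally Treelike Regular Graphs of Large Degree, *Random Structures and Algorithms* 63, 689–715.

Friedman, J. 2008, A Proof of Alon's Second Eigenvalue Conjecture and Related Problems, *Memoirs of the American Mathematical Society* 195, no. 910.

Ge, R. 1990, A Filled Function Method for Finding a Global Minimizer of a Function of Several Variables, *Mathematical Programming* 46, 191–204.

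Ge, R. and Qin, Y.F. 1990, The Globally Convexized Filled Functions for Global Optimization, *Applied Mathematics and Computation* 35, 131–158.

Jagannath, A. and Tobasco, I. 2016, A Dynamic Programming Approach to the Parisi Functional, *Proceedings of the American Mathematical Society* 144, 3135–3150.

Jekel, D., Sandhu, J.S. and Shi, J. 2024, Potential Hessian Ascent: The Sherrington–Kirkpatrick Model, arXiv:2408.02360.

Kunita, H. 1990, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press.

Lopatto, P. 2026, Full Replica Symmetry Breaking in the Sherrington–Kirkpatrick Model, arXiv:2607.11756.

Lucidi, S. and Piccialli, V. 2002, New Classes of Globally Convexized Filled Functions for Global Optimization, *Journal of Global Optimization* 24, 219–236.

Montanari, A. 2019, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*, 1417–1433.

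Nesterov, Y. and Polyak, B.T. 2006, Cubic Regularization of Newton Method and Its Global Performance, *Mathematical Programming* 108, 177–205.

Nilli, A. 1991, On the Second Eigenvalue of a Graph, *Discrete Mathematics* 91, 207–210.

Shearer, J.B. 1992, A Note on Bipartite Subgraphs of Triangle-Free Graphs, *Random Structures and Algorithms* 3, 223–226.

Srivastava, N. and Trevisan, L. 2018, An Alon–Boppana Type Bound for Weighted Graphs and Lowerbounds for Spectral Sparsification, *Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms*, 1306–1315.

Subag, E. 2021, Following the Ground States of Full-RSB Spherical Spin Glasses, *Communications on Pure and Applied Mathematics* 74, 1021–1044.

Talagrand, M. 2006, The Parisi Formula, *Annals of Mathematics* 163, 221–263.
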